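# Optimal weakly unbiased degrees of belief in point null hypotheses

Claude

*Autonomous unpublished manuscript*

P-values and posterior probabilities can be put on one scale by treating both as estimates of the truth value of the null hypothesis. Salomé [1] compares such estimates under a side condition called weak unbiasedness. The main theorem of that work says that the Bayes risk is then minimized by a truncated multiple of the Bayes factor. Weak unbiasedness consists of one equation and infinitely many inequalities, and the theorem takes only the equation into account. This suffices for one-sided problems with monotone likelihood ratio, but not for the two-sided normal problem. Here the problem is solved with all inequalities in force, for regular parametric models of any dimension and for proper or improper priors. For exponential families a converse is also proved, which gives the minimal complete class. These results show that the P-value of a $\chi^2$ test against scale or noncentral alternatives can be improved by a weakly unbiased procedure unless there are exactly two degrees of freedom. They also give exact minimax regret procedures in two problems where [1] optimized over a subclass only.

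## 1 Introduction

Let $X$ take values in a Borel subset $\mathcal X$ of a Euclidean space, with jointly measurable densities $p_\theta$, $\theta\in\Theta\subset\mathbb R^k$, w.r.t. a $\sigma$-finite measure $\mu$. The hypothesis is $H_0:\theta=0$, and $\Theta_A=\Theta\setminus\{0\}$. Integrals without an indicated measure are w.r.t. $\mu$, and $\|\cdot\|$ is the norm of $L^1=L^1(\mu)$.

A procedure is a measurable map $\alpha:\mathcal X\to[0,1]$. Procedures that agree a.e. are identified. The class $\mathcal D_w$ of *weakly unbiased* procedures is defined by
$$E_0\alpha=\tfrac12,\qquad E_\theta\alpha\le\tfrac12\quad(\theta\in\Theta_A).\tag{1.1}$$
As an estimator of the indicator of $H_0$ under squared error loss, $\alpha\in\mathcal D_w$ has risk $R(\theta,\alpha)=E_\theta\alpha^2$. This includes $\theta=0$, since $E_0(1-\alpha)^2=E_0\alpha^2$. A *prior* will be a $\sigma$-finite measure $\nu$ on $\Theta$ for which $m=\int p_\theta\,\nu(d\theta)$ is positive and finite a.e. On $\mathcal D_w$ its Bayes risk is $r_\nu(\alpha)=\int\alpha^2m$.

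Write $[t]=(t\vee0)\wedge1$. Theorem 2.3 of [1] assumes $E_0(p_0/m)<\infty$. It asserts that $[ap_0/m]\in\mathcal D_w$ for some constant $a$, and that this procedure is optimal if its Bayes risk is finite. The first assertion is false in general. For $X\sim\mathcal N(\theta,1)$, $\Theta=\mathbb R$ and $\nu=\delta_1$, the procedure is decreasing in $x$ and violates (1.1) at every $\theta<0$.

Theorem 3.1 gives the solution for regular models, without either finiteness assumption. The numerator $ap_0$ is replaced by an expression of Lévy–Khintchine type. For a normal mean in $\mathbb R^k$ this expression reduces to one with $k+1$ constants (Theorem 3.2). Theorem 3.3 is the converse, and Theorem 3.4 treats other convex losses and other levels, including unbiased tests.

The closest earlier complete class theorem is that of Hwang et al. [2], for one-parameter exponential families and without the restriction (1.1). They show that two-sided P-values are inadmissible among all procedures; see also Hwang–Pemantle [3]. Duality for tests under infinitely many level constraints is well developed, see Rudloff–Karatzas [4], and truncated likelihood ratios appear in Saha–Ramdas [5]. The additional difficulty in (1.1) is that the inequalities become tight as $\theta\to0$, so that ordinary Lagrange multipliers need not stay bounded. The lack of bounds on the multipliers of unbiasedness constraints is noted by Aradillas Fernández et al. [6, Section 5]. Moreira–Moreira [7] work with local or relaxed constraints, in a setting with nuisance parameters that is not considered here.

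Several tools are borrowed. Linear and quadratic terms created by mass near the hypothesis occur in Brown–Marden [8]. The treatment of limits of Laplace transforms follows Brown [9], and the half-space argument is due to Stein [10]. Two results are used without proof.

* Sion [11]: let $f(x,y)$ be a real function on a product of convex subsets of topological vector spaces, the first of them compact. If $f$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, then $\min_x\sup_yf=\sup_y\min_xf$. If both sets are compact, a saddle point exists.
* Prékopa [12]: a convolution of log-concave functions is log-concave.

Sion's theorem will be applied to $\mathcal D_w$, which is convex and weak\* compact in $L^\infty(\mu)$. The functionals $\int\alpha^2m$ are convex and weak\* lower semicontinuous on it.

## 2 Posterior probabilities and multipliers

The posterior probability of $H_0$ is $\nu(\{0\})p_0/m$. The procedures below keep this denominator and have the form $[N/m]$, where $N\in L^1$ is called a multiplier. Put
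$$\langle N,\alpha\rangle=\int N(\alpha-\tfrac12),\qquad J(N)=\int\big(m\rho(N/m)-\tfrac12N\big),\qquad \rho(t)=\int_0^t[s]\,ds .$$
The functional $J$ is convex, and it is finite because $0\le m\rho(N/m)\le N^+$. Notice that (1.1) says that $\langle N,\alpha\rangle\ge0$ for $N=\pm p_0$ and $N=-p_\theta$.

The following property of a convex cone $\mathcal M\subset L^1$ will replace compactness.

$(*)$ Every bounded sequence in $\mathcal M$ has a subsequence such that, for some $N\in\mathcal M$, $N_n\to N$ a.e. and $N_n^+\to N^+$ in $L^1$.

Closed cones of finite dimension have this property.

**Lemma 2.1** *(i) Let $N\in L^1$, $\alpha=[N/m]$ and $\langle N,\alpha\rangle=0$. Then $\int\alpha^2m\le\|N\|$, and every procedure $\beta$ with $\langle N,\beta\rangle\ge0$ satisfies*
$$\int\beta^2m\ \ge\ \int\alpha^2m+\int(\beta-\alpha)^2m.\tag{2.1}$$
*(ii) If $\mathcal M$ has property $(*)$, then $J$ attains its minimum on $\mathcal M$. For any minimizer $N$, the procedure $\alpha=[N/m]$ satisfies $\langle N,\alpha\rangle=0$, and $\langle N',\alpha\rangle\ge0$ for all $N'\in\mathcal M$.*

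**Proof.** (i) Pointwise, $m\alpha^2\le N^+$ and $(m\alpha-N)(\beta-\alpha)\ge0$. The latter inequality gives $m\beta^2\ge m\alpha^2+m(\beta-\alpha)^2+2N(\beta-\alpha)$. Now integrate.

(ii) The functional $J$ is the sum of a Lipschitz function of $N^+\in L^1$ and of $\frac12\int N^-$. By Fatou's lemma it is lower semicontinuous for the convergence in $(*)$. For existence it therefore suffices to show that $\{N\in\mathcal M:J(N)\le0\}$ is bounded.

Suppose that $J(N_n)\le0$ and $\|N_n\|\to\infty$. Let $U$ be a limit of $U_n=N_n/\|N_n\|$ in the sense of $(*)$. As $\rho\ge0$, one has $\int U_n\ge0$, and hence $\|U^+\|\ge\frac12$. For fixed $t>0$, convexity and $J(0)=0$ give $J(tU_n)\le0$ for large $n$, so $J(tU)\le0$. But dominated convergence gives $J(tU)/t\to\frac12\|U\|>0$ as $t\to\infty$, a contradiction.

The derivative of $J$ at $N$ in the direction $N'$ is $\langle N',[N/m]\rangle$, again by dominated convergence. At a minimizer it is nonnegative for $N'\in\mathcal M$ and for $N'=-N$. ∎

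It remains to find a cone with property $(*)$ that describes (1.1). The model will be called *regular* if the following conditions hold.

* **(R1)** $\Theta$ is locally compact, and near $0$ it coincides with a closed convex cone $K$ with nonempty interior.
* **(R2)** The map $\theta\mapsto p_\theta\in L^1$ is continuous, and $p_\theta=p_0+\theta\cdot\dot p+\frac12\theta^{\mathsf T}\ddot p\,\theta+o(|\theta|^2)$ in $L^1$, with $p_0,\dot p_1,\dots,\dot p_k$ linearly independent.
* **(R3)** $\mathcal X$ is a countable union of measurable sets $B$ such that $P_\theta(B)\to0$ as $\theta$ leaves the compact subsets of $\Theta$.
* **(R4)** Some bounded function $\gamma$ satisfies $E_0\gamma=0$ and $E_\theta\gamma\ge|\theta|^2\wedge1$ for all $\theta$.

The choice $K=\mathbb R^k$ gives unrestricted alternatives, and other cones give one-sided or ordered ones. Condition (R3) is void for compact $\Theta$.

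An *exponential family* will always mean
$$p_\theta(x)=e^{\theta\cdot x-\psi(\theta)}p_0(x),\qquad\theta\in\Theta=\Omega\cap K.$$
Here $p_0$ is a continuous positive Lebesgue density with mean $0$ on an open convex set $\mathcal X\subset\mathbb R^k$, the natural parameter space $\Omega$ is open, and $K$ is as in (R1).

**Lemma 2.2** *(i) Exponential families are regular. (ii) If a model satisfies (R1)–(R3), and $P_\theta\ne P_0$ for $\theta\neq0$, then the model of $n\ge2$ independent observations from it is regular.*

**Proof.** (i) Conditions (R1) and (R2) are standard, with $\dot p=xp_0$ and $\ddot p=(xx^{\mathsf T}-E_0XX^{\mathsf T})p_0$. Let $B\subset\mathcal X$ be compact. There are $c,\delta>0$ such that, for $x\in B$,
$$e^{\psi(\theta)-\theta\cdot x}\ge c\int_{|z|\le\delta}e^{\theta\cdot z}dz,$$
and the right side tends to infinity with $|\theta|$. By Fatou's lemma, $\psi\to\infty$ at the boundary of $\Omega$. Thus $p_\theta/p_0\to0$ uniformly on $B$ as $\theta$ leaves the compact sets, which proves (R3).

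Take a smooth probability density $f$ with mean $0$ and compact support in $\mathcal X$, and put $g(\theta)=\int fp_\theta/p_0$. Then $g$ is continuous and positive, $g=1+O(|\theta|^2)$, and $g\to0$ as $\theta$ leaves the compact sets. With $\Delta$ the Laplacian, the bounded function $\gamma=2+(c\Delta f-2f)/p_0$ has
$$E_\theta\gamma=2(1-g(\theta))+c|\theta|^2g(\theta).$$
For large $c$ this gives (R4).

(ii) Conditions (R1)–(R3) pass to products. There are finitely many bounded $f_j$ with $E_0f_j=0$ and $\sum_j(E_\theta f_j)^2\ge|\theta|^2\wedge1$. Near $0$, use multiples of functions with $\int f_j\dot p_i=\delta_{ij}$. Outside a compact set, use a multiple of $1_B-P_0(B)$, with $B$ from (R3) and $P_0(B)>0$. The remaining compact subset of $\Theta_A$ is handled by a finite covering, since $P_\theta\ne P_0$ there. Now take $\gamma=\sum_jf_j(x_1)f_j(x_2)$. ∎

Squares are a familiar source of unbiased tests; see e.g. McCormack [13]. Part (ii) covers, for instance, Cauchy location samples and multinomial samples with the closed simplex as parameter space.

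For a regular model, let $\theta^\circ$ be the orthogonal projection of $\theta$ on $L=K\cap(-K)$. Fix a continuous $\omega:\Theta\to[0,1]$ with compact support that equals $1$ near $0$. Put
$$w(\theta)=\big(|\theta^\circ|^2+|\theta-\theta^\circ|\big)\wedge1,\qquad q_\theta=p_\theta-\omega(\theta)(p_0+\theta^\circ\cdot\dot p).$$
By (R2),
$$q_\theta=(\theta-\theta^\circ)\cdot\dot p+\tfrac12\theta^{\circ\mathsf T}\ddot p\,\theta^\circ+o(w(\theta))\quad\text{as }\theta\to0,\tag{2.2}$$
so $\|q_\theta\|/w(\theta)$ is bounded on $\Theta_A$. Let $\mathcal M_w$ be the cone of all
$$N=ap_0-b\cdot\dot p-\operatorname{tr}(\Sigma\ddot p)-\int_{\Theta_A}q_\theta\,\Lambda(d\theta).\tag{2.3}$$
Here $a\in\mathbb R$, $b\in K$, the matrix $\Sigma$ is positive semidefinite with range in $L$, and $\Lambda$ is a measure with $\int w\,d\Lambda<\infty$.

**Lemma 2.3** *In a regular model, $\beta\in\mathcal D_w$ if and only if $\langle N,\beta\rangle\ge0$ for all $N\in\mathcal M_w$. The cone $\mathcal M_w$ has property $(*)$.*

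**Proof.** Let $\gamma$ be bounded, with $E_0\gamma=0$ and $E_\theta\gamma\ge0$ for all $\theta$. By (R2), $b\cdot\int\gamma\dot p$ is nonnegative for $b\in K$, and thus zero for $b\in L$. Consequently $\int\gamma\ddot p$ is positive semidefinite on $L$, and $\int\gamma q_\theta=E_\theta\gamma$. Hence
$$-\int\gamma N\ \ge\ \operatorname{tr}\Big(\Sigma\int\gamma\ddot p\Big)+\int E_\theta\gamma\,\Lambda(d\theta)\ \ge\ 0.\tag{2.4}$$
Taking $\gamma=\frac12-\beta$ proves one implication. The other holds because $\mathcal M_w$ contains $\pm p_0$ and all $-p_\theta$.

The cone $K\cap L^\perp$ is closed and pointed. So some $e\in L^\perp$ has $e\cdot\theta\ge|\theta-\theta^\circ|$ on $K$. By linear independence there is a bounded $f$ with $E_0f=0$ and $\int f\dot p=e$. Adding a large multiple of the function in (R4) to $f$ produces a bounded $\gamma$ with $E_0\gamma=0$ and $E_\theta\gamma\ge w(\theta)$. For this $\gamma$, (2.4) gives
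$$2\operatorname{tr}\Sigma+\int w\,d\Lambda\le\|N\|\sup|\gamma|.\tag{2.5}$$

Let $N_n\in\mathcal M_w$ be bounded. By (2.5), $\Sigma_n$ and $\int w\,d\Lambda_n$ are bounded, and by linear independence so are $a_n$ and $b_n$. Pass to a subsequence along which $a_n,b_n,\Sigma_n$ converge and $\Lambda_n\to\Lambda$ vaguely on $\Theta_A$. Then $\int w\,d\Lambda<\infty$.

Choose continuous partitions of unity $1=\phi_j^0+\phi_j+\phi_j^\infty$ on $\Theta$ such that $\phi_j^0$ vanishes for $|\theta|>1/j$, the function $\phi_j$ has compact support in $\Theta_A$, and $\phi^\infty_j$ vanishes on any given compact set for large $j$. For fixed $j$, the map $\phi_jq$ is continuous into $L^1$ with compact support, so $\int\phi_jq\,d\Lambda_n\to\int\phi_jq\,d\Lambda$ in $L^1$. If $j=j(n)\to\infty$ slowly enough, it follows that
$$\int\phi_jq\,d\Lambda_n\to\int q\,d\Lambda\quad\text{in }L^1.$$
By (2.2),
$$\int\phi^0_jq\,d\Lambda_n=\tilde b_n\cdot\dot p+\operatorname{tr}(\tilde\Sigma_n\ddot p)+o(1),$$
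where $\tilde b_n\in K$ and $\tilde\Sigma_n$ is positive semidefinite with range in $L$. Both are bounded and may be assumed to converge. Finally, for large $n$,
$$T_n=\int\phi_j^\infty q\,d\Lambda_n=\int\phi_j^\infty(\theta)\,p_\theta\,\Lambda_n(d\theta)\ge0.$$
The masses $\int\phi_j^\infty d\Lambda_n$ are bounded, so $\int_BT_n\to0$ for every $B$ in (R3).

Thus $N_n=N+e_n-T_n$ with $N\in\mathcal M_w$ and $\|e_n\|\to0$. Along a further subsequence, $e_n$ and $T_n$ tend to $0$ a.e. As $N_n^+\le|N|+|e_n|$, also $N_n^+\to N^+$ in $L^1$. ∎

## 3 Optimal procedures

**Theorem 3.1** *Let the model be regular and let $\nu$ be any prior.*

*(i) The minimum of $r_\nu$ over $\mathcal D_w$ is finite and is attained by exactly one procedure.*

*(ii) A procedure $\alpha\in\mathcal D_w$ is this minimizer if and only if*
$$\alpha=[N/m]\quad\text{and}\quad\langle N,\alpha\rangle=0\qquad\text{for some $N$ of the form (2.3).}$$

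*(iii) The functional $J$ attains its minimum on $\mathcal M_w$, and any minimizer can serve as $N$.*

**Proof.** By Lemmas 2.1(ii) and 2.3, $J$ has a minimizer on $\mathcal M_w$, and for any minimizer $N$ the procedure $\alpha=[N/m]$ is weakly unbiased with $\langle N,\alpha\rangle=0$. Whenever $\alpha\in\mathcal D_w$ has such a representation, Lemma 2.1(i) shows that its Bayes risk is finite. By Lemma 2.3, (2.1) then holds for every $\beta\in\mathcal D_w$, so $\alpha$ is the unique minimizer. ∎

By (2.4), the condition $\langle N,\alpha\rangle=0$ forces $\Lambda$ to be concentrated on $\{\theta:E_\theta\alpha=\frac12\}$.

**Remark 3.1** Without regularity, the optimum is still a limit of procedures of this kind, provided $\inf_{\mathcal D_w}r_\nu<\infty$. Let $p_{\theta_1},p_{\theta_2},\dots$ be dense in the model in $L^1$. Apply Lemma 2.1 to the cone generated by $\pm p_0,-p_{\theta_1},\dots,-p_{\theta_n}$, obtaining $\alpha_n$. By (2.1), $r_\nu(\alpha_n)\le\inf_{\mathcal D_w}r_\nu$, and $\int(\alpha_l-\alpha_n)^2m\le r_\nu(\alpha_l)-r_\nu(\alpha_n)$ for $l>n$. So $\alpha_n$ converges in $L^2(m\,d\mu)$. Its limit satisfies (1.1) and is optimal.

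In two important cases the last two terms of (2.3) are not needed, whatever the prior. Let $h_\nu=p_0/m$ denote the Bayes factor.

**Theorem 3.2** *Let the model be $\mathcal N_k(\theta,I)$, $\theta\in K$, or a one-parameter exponential family. For every prior, the optimal procedure is*
$$\alpha(x)=\big[(a-b\cdot x)\,h_\nu(x)\big],\tag{3.1}$$
*where $a\in\mathbb R$ and $b\in K$ are any constants such that $E_0\alpha=\frac12$ and $E_0\{(\theta\cdot X)\alpha\}\le0$ for all $\theta\in K$, with equality at $\theta=b$. Such constants exist. If $k=1$ and $K$ is a half-line, one can take $b=0$.*

For $K=\mathbb R^k$ the conditions are the $k+1$ equations $E_0\alpha=\frac12$ and $E_0(X\alpha)=0$.

**Proof.** Existence of the constants follows from Lemma 2.1(ii), applied to the closed cone $\{(a-b\cdot x)p_0:a\in\mathbb R,\ b\in K\}\subset\mathcal M_w$. By Theorem 3.1(ii), it remains to show that they give $\alpha\in\mathcal D_w$. The function $M=1/h_\nu$ is a Laplace transform. It is therefore log-convex, and finite throughout $\mathcal X$.

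In the normal case, $\alpha=1\wedge\big((a-b\cdot x)^+/M\big)$ is log-concave. By Prékopa's theorem so is the smooth positive function $g(\theta)=E_\theta\alpha$. For $\theta\in K$ one has $\theta\cdot\nabla g(0)=E_0\{(\theta\cdot X)\alpha\}\le0$. Concavity of $\log g$ gives $g(\theta)\le g(0)=\frac12$.

Let $k=1$ and $K=\mathbb R$. The function $\gamma=\alpha-\frac12$ is orthogonal under $P_0$ to all affine functions. It is positive exactly on the interval where $a-bx-\frac12M(x)>0$. Suppose this interval has two endpoints in $\mathcal X$, and let $\ell$ be the affine function that agrees there with the convex function $p_\theta/p_0$. Then $(p_\theta/p_0-\ell)\gamma\le0$, so $E_\theta\gamma\le0$. Otherwise $\ell\gamma\ge0$ for some nonzero affine $\ell$, and $\gamma=0$ a.e.

If $K=[0,\infty)$, then $\alpha$ is nonincreasing, and the monotone likelihood ratio gives (1.1). The same argument applied to the cone $\mathbb Rp_0$ shows that $b=0$ is possible. The other half-line is symmetric. ∎

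The chord argument is the classical one for two-sided tests (Lehmann–Romano [14]), and Prékopa's theorem is applied to normal power functions in Pinelis [15]. The last step of the proof works in any one-sided problem with monotone likelihood ratio. There the formula of [1] is correct, and both of its finiteness assumptions are superfluous.

**Example 3.1** Formula (3.1) does not extend to all exponential families. Let $P_0$ be uniform on the unit disc, $K=\mathbb R^2$, and $\nu=\delta_{(t,0)}+\delta_{(-t,0)}$ with $t\neq0$. By symmetry and (2.1), the only procedure (3.1) that satisfies the three equations is $\alpha=[c/\cosh(tx_1)]$. It is nonconstant and nonincreasing in $|x_1|$, and $E_0(X_2^2\mid X_1)=(1-X_1^2)/3$. Hence
$$\frac{\partial^2}{\partial\theta_2^2}E_\theta\alpha\Big|_{\theta=0}=\operatorname{Cov}_0(\alpha,X_2^2)>0,$$
and $\alpha\notin\mathcal D_w$. So $\Sigma$ and $\Lambda$ cannot both be dropped from (2.3).

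For the converse, call $\alpha\in\mathcal D_w$ *admissible in $\mathcal D_w$* if no $\beta\in\mathcal D_w$ has a risk that is nowhere larger and somewhere smaller. In an exponential family, let $\mathcal A$ consist of all $\alpha\in\mathcal D_w$ of the form
$$\alpha=1_C\Big[\frac N{p_0M}\Big],\qquad M(x)=\int e^{\theta\cdot x}\pi(d\theta),\tag{3.2}$$
where

* $N\in\mathcal M_w$ and $\langle N,\alpha\rangle=0$;
* $\pi$ is a $\sigma$-finite measure, possibly zero, on the closure $\bar\Theta$;
* $C$ is $\mathbb R^k$ or an intersection of half-spaces $\{x:u\cdot x\le c\}$ with $\{tu:t\ge0\}\subset\Theta$.

The ratio in (3.2) is read as $0$ if $N\le0$ or $M=\infty$, and as $\infty$ if $M=0<N$.

**Theorem 3.3** *In an exponential family, $\mathcal A$ is exactly the set of procedures that are admissible in $\mathcal D_w$. For every $\alpha\in\mathcal D_w\setminus\mathcal A$ there is a $\beta\in\mathcal A$ with $R(\theta,\beta)<R(\theta,\alpha)$ for all $\theta\in\Theta$. In the cases of Theorem 3.2 one can take $N=(a-b\cdot x)p_0$ in (3.2), with $b=0$ if $K$ is a half-line.*

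**Proof.** By (2.3), $N/p_0$ is a concave function on $\mathcal X$ for each $N\in\mathcal M_w$. If it is positive somewhere, its zeros lie on the boundary of a convex set, so $N\ne0$ a.e. Note also that $t\theta\in\Theta$ whenever $\theta\in\bar\Theta$ and $0\le t<1$.

(a) *Members of $\mathcal A$ are admissible in $\mathcal D_w$.* Let $\alpha\in\mathcal A$, and let $\beta\in\mathcal D_w$ have nowhere larger risk. Then
$$\int\beta^2e^{\theta\cdot x}p_0\le\int\alpha^2e^{\theta\cdot x}p_0\tag{3.3}$$
on $\Theta$. This extends to $\bar\Theta$ by letting $t\uparrow1$ in $t\theta$, with monotone convergence where $\theta\cdot x>0$ and dominated convergence elsewhere.

For one of the half-spaces defining $C$, put $\theta=tu$ and multiply (3.3) by $e^{-tc}$. The right side is at most $1$. Letting $t\to\infty$ shows that $\beta=0$ a.e. on $\{u\cdot x>c\}$. Countably many of these sets cover the complement of $C$, so $\beta=0$ a.e. outside $C$.

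Integration of (3.3) w.r.t. $\pi$ gives $\int\beta^2Mp_0\le\int\alpha^2Mp_0\le\|N\|$, with $0\cdot\infty=0$. Since $\langle N,\beta\rangle\ge0=\langle N,\alpha\rangle$,
$$\int_C(\beta^2Mp_0-2N\beta)\le\int_C(\alpha^2Mp_0-2N\alpha).$$
As $E_0\alpha=\frac12$, $N$ is positive somewhere and hence nonzero a.e. So for almost all $x\in C$, $\alpha(x)$ is the unique minimizer of $t^2Mp_0-2Nt$ on $[0,1]$. Therefore $\beta=\alpha$.

(b) *For every $\alpha\in\mathcal D_w$, some $\beta\in\mathcal A$ has nowhere larger risk.* Let $\theta_1,\theta_2,\dots$ be dense in $\Theta$. Apply Sion's theorem to $r_\nu(\beta)-r_\nu(\alpha)$, with $\beta\in\mathcal D_w$ and $\nu$ a probability measure on $\{\theta_1,\dots,\theta_n\}$. The value is at most $0$. This gives a procedure $\beta_n$ that is optimal for some such $\nu$ and has $R(\theta_i,\beta_n)\le R(\theta_i,\alpha)$ for $i\le n$.

By Theorem 3.1, $\beta_n=[N_n/(p_0M_n)]$ with $\langle N_n,\beta_n\rangle=0$, where $M_n$ is the Laplace transform of a finitely supported measure $\pi_n$ on $\Theta$. Rescale $N_n$ and $\pi_n$ so that $\|N_n\|=1$, and let $N$ be a limit as in $(*)$. From $\int N_n=2\int N_n\beta_n\ge0$ one gets $\|N^+\|\ge\frac12$. Hence $N\ne0$ a.e.

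Next consider the denominators. From $\frac12=E_0\beta_n\le P_0(M_n\le4)+\frac14$, the convex sets $\{M_n\le4\}$ have probability at least $\frac14$. Their intersections with a fixed large ball have volume bounded below, and thus contain balls of a fixed radius. Along a subsequence they contain a common ball $B$.

Pass to a further subsequence along which $M_n(x)$ converges in $[0,\infty]$ at all rational $x\in\mathbb R^k$. Let $C$ be the closed convex hull of the rational points with a finite limit. By convexity, the $M_n$ are locally uniformly bounded on the interior of $C$. So for each interior point $x$ there is a $\delta>0$ with
$$\sup_n\int e^{\theta\cdot x+\delta|\theta|}\pi_n(d\theta)<\infty.$$
Hence one may assume that $\pi_n\to\pi$ vaguely on $\bar\Theta$, and then $M_n\to M$ on the interior of $C$. If $x\notin C$, then $M_n(x)\to\infty$. For otherwise a subsequence would be bounded on the convex hull of $B$ and $x$, which contains rational points outside $C$.

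To see that $C$ has the required form, let $C\subset\{u\cdot x\le c\}$ and suppose that $tu\notin\bar\Theta$ for some $t>0$. Separation gives a vector $d$ with $0\le\sigma=\sup_\Theta\theta\cdot d<t\,u\cdot d$. For $x\in B$ and $s>0$ one has $M_n(x+sd)\le4e^{s\sigma}$, so $x+sd\in C$. This contradicts $u\cdot d>0$. The ray through $u$ therefore lies in $\bar\Theta$, and hence in $\Theta$.

It follows that $\beta_n\to\beta=1_C[N/(p_0M)]$ a.e. Thus $\beta\in\mathcal D_w$, and by continuity in $\theta$ its risk is nowhere larger than that of $\alpha$. Moreover
$$0=\langle N_n,\beta_n\rangle=\int N_n^+(\beta_n-\tfrac12)+\tfrac12\int N_n^-.$$
Property $(*)$ and Fatou's lemma give $\langle N,\beta\rangle\le0$, and Lemma 2.3 gives equality. So $\beta\in\mathcal A$. In the cases of Theorem 3.2, all $N_n$, and hence $N$, can be taken in the smaller closed cone.

(c) If $\beta\ne\alpha$ in (b), then $\frac12(\alpha+\beta)\in\mathcal D_w$ has strictly smaller risk than $\alpha$ at every $\theta$. Applying (b) to this average gives a member of $\mathcal A$ with the same property. In particular, an admissible $\alpha$ equals the $\beta$ constructed in (b). ∎

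For finite priors, neither the squared error loss nor the value $\frac12$ is essential. Let $\mathcal D_\kappa$ be defined by (1.1) with $\kappa\in(0,1)$ in place of $\frac12$. Let the loss of reporting $t$ be $\ell_0(t)$ under $H_0$ and $\ell_1(t)$ otherwise. The Bayes risk is then $\int\Phi(x,\alpha(x))$, where
$$\Phi(x,t)=\ell_0(t)\,\nu(\{0\})p_0(x)+\ell_1(t)\int_{\Theta_A}p_\theta(x)\,\nu(d\theta).$$

**Theorem 3.4** *Let the model be regular, $\nu$ finite, and $\ell_0,\ell_1$ continuous and convex on $[0,1]$. The Bayes risk attains its minimum on $\mathcal D_\kappa$. There is an $N\in\mathcal M_w$ such that $\alpha\in\mathcal D_\kappa$ is optimal if and only if $\int N(\alpha-\kappa)=0$ and $\alpha(x)$ minimizes $\Phi(x,t)-tN(x)$ over $t\in[0,1]$ for almost all $x$.*

**Proof.** For any procedure $\alpha$ and $N\in\mathcal M_w$, put $H(\alpha,N)=\int\Phi(x,\alpha)-\int N(\alpha-\kappa)$. By (2.4) with $\gamma=\kappa-\alpha$, the supremum of $H$ over $N$ is the Bayes risk if $\alpha\in\mathcal D_\kappa$. It is $\infty$ otherwise. The Bayes risk is convex and continuous in $L^1(m\,d\mu)$, and hence weak\* lower semicontinuous. By Sion's theorem its minimum over $\mathcal D_\kappa$ exists and equals $\sup_N\min_\alpha H$. Now
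$$\min_\alpha H(\alpha,N)=-\int G(x,N(x)),\qquad G(x,y)=\max_{0\le t\le1}\{y(t-\kappa)-\Phi(x,t)\}.$$
The function $G$ is continuous in $y$, and $G(x,y)\ge(\kappa\wedge(1-\kappa))|y|-c\,m(x)$ for a constant $c$. So maximizing sequences are bounded in $L^1$. By $(*)$ and Fatou's lemma, the supremum is attained at some $N$. For $\alpha\in\mathcal D_\kappa$,
$$\int\Phi(x,\alpha)\ge H(\alpha,N)\ge\min_\beta H(\beta,N),$$
and the stated conditions are those for equality in both places. ∎

For $\ell_0=0$, $\ell_1(t)=t$ and $\kappa=1-\epsilon$, this is a Neyman–Pearson lemma for unbiased tests in any dimension. An unbiased size-$\epsilon$ test with the largest weighted power rejects where $\int_{\Theta_A}p_\theta\,d\nu>N$, and accepts where the reverse strict inequality holds.

## 4 $\chi^2$-Problems

The three problems studied in [1] are, in their original parameterization:

* **Problem 1:** $X\sim\theta\chi^2_v$, testing $\theta=1$ against $\theta>1$.
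* **Problem 2:** $X\sim\chi^2_{v,\theta}$ (noncentral, $v$ an integer), testing $\theta=0$ against $\theta>0$.
* **Problem 3:** $X\sim\theta+\chi^2_v$, testing $\theta=0$ against $\theta>0$.

They share the weakly unbiased P-value $\alpha_p(x)=P(\chi_v^2\ge x)$. In Problems 1 and 2, [1] shows that $\alpha_p$ is inadmissible among all procedures. This leaves open whether it can be improved without giving up weak unbiasedness. The Bayes representation for Problem 2 with $v=2$, used below, is already in [1].

**Theorem 4.1** *(i) In the model $\mathcal N_k(\theta,I)$, $\theta\in\mathbb R^k$, let $\alpha$ be admissible in $\mathcal D_w$ and uniformly distributed on $(0,1)$ under $H_0$. Then $k\ge2$, and $\alpha$ is a function of the projection of $X$ on a two-dimensional subspace.*

*(ii) In Problems 1 and 2, $\alpha_p$ is admissible in $\mathcal D_w$ if and only if $v=2$. For $v\ne2$, some weakly unbiased procedure has strictly smaller risk at every parameter value.*

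**Proof.** (i) Use (3.2) with $N=(a-b\cdot x)p_0$. Since $0<\alpha<1$ a.e., one has $C=\mathbb R^k$ and $b=0$. After rescaling, $\alpha=1/M$ with $M$ finite everywhere and $\inf M=1$. Let $W$ be the span of the support of $\pi$, and let $d=\dim W$. Then $M$ depends only on the projection on $W$.

Suppose a nonzero $u\in W$ had $\pi\{\theta:\theta\cdot u>0\}=0$. Then $\alpha$ would be strictly increasing in the direction $u$, which contradicts $E_0(X\alpha)=0$. So the convex function $M$ tends to infinity along every ray in $W$, and attains its minimum on $W$. Its Hessian $\int\theta\theta^{\mathsf T}e^{\theta\cdot x}\pi(d\theta)$ is positive definite on $W$. Hence $P_0(\alpha>1-\epsilon)$ is of exact order $\epsilon^{d/2}$ as $\epsilon\to0$, and uniformity forces $d=2$.

(ii) In Problem 2, write $X=|Z|^2$ with $Z$ normal in $\mathbb R^v$. For $v\ne2$, part (i) and Theorem 3.3 give a weakly unbiased $\beta(Z)$ with everywhere smaller risk than $\alpha_p$. Its average over the orthogonal group is a weakly unbiased function of $X$. By Jensen's inequality, this average also has everywhere smaller risk than $\alpha_p$. For $v=2$, $\alpha_p=e^{-|z|^2/2}$ belongs to $\mathcal A$, with $N=p_0$ and $\pi=\mathcal N_2(0,I)$.

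After centering, Problem 1 is an exponential family with natural parameter $\eta=\frac12(1-1/\theta)\in[0,\frac12)$. By Theorem 3.3, $\alpha_p\in\mathcal A$ if and only if
$$1/\alpha_p(x)=\int_{[0,1/2]}e^{\eta x}\pi(d\eta)\qquad(x>0)$$
for some $\pi$. A nonconstant transform of this kind has a finite positive derivative at $0$. The derivative of the left side tends to the value of the $\chi^2_v$ density at $0$, which is finite and positive only for $v=2$. For $v=2$, take $\pi=\delta_{1/2}$. ∎

The regret of $\alpha\in\mathcal D_w$ is $S(\theta,\alpha)=R(\theta,\alpha)-\min_{\beta\in\mathcal D_w}R(\theta,\beta)$. In [1] the maximum regret is minimized only over the procedures that are optimal at a single point, the full problem being regarded as very hard. In two cases it can be solved over all of $\mathcal D_w$.

**Problem 1** For $v\le2$ the least favorable prior has exactly two support points. The proof counts zeros, in the manner of Karlin [16].

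**Theorem 4.2** *In Problem 1, let $0<v\le2$. There is exactly one triple $A>0$, $B>0$, $\theta_1>1$ for which*
$$\alpha(x)=\Big[\frac1{A+B\exp\{(\theta_1-1)x/(2\theta_1)\}}\Big]$$
*has null expectation $\frac12$ and satisfies $S(\theta_1,\alpha)=S(1,\alpha)$ and $\partial_\theta S(\theta_1,\alpha)=0$. This $\alpha$ is the unique minimax regret procedure in $\mathcal D_w$.*

**Proof.** Use the variables $y=x/2$ and $s=1/\theta\in(0,1]$, and put $\lambda=v/2\le1$. By Theorem 3.2, the unique optimal procedure at $s$ is $\alpha_s=\frac12(2-s)^\lambda e^{-(1-s)y}$. Its risk at $s$ is $\frac14(s(2-s))^\lambda$.

Let $\alpha\in\mathcal D_w$ be nonincreasing with limit $0$, and let $V>0$. Then $s^{-\lambda}(S(s,\alpha)-V)$ equals
$$F(s)=\frac1{\Gamma(\lambda)}\int_0^\infty(\alpha^2-V)y^{\lambda-1}e^{-sy}dy-\tfrac14(2-s)^\lambda,$$
which is analytic on $(0,2)$. Choose $y_0\ge0$ with $(\alpha^2-V)(y_0-y)\ge0$ for all $y$. Then
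$$F'''+y_0F''=\frac1{\Gamma(\lambda)}\int_0^\infty(\alpha^2-V)(y_0-y)y^{\lambda+1}e^{-sy}dy+\frac{\lambda(1-\lambda)}4\cdot\frac{2-\lambda+y_0(2-s)}{(2-s)^{3-\lambda}}>0 .$$
So $e^{y_0s}F''$ has a positive derivative. By Rolle's theorem, $F$ has at most three zeros, counted with multiplicity.

Suppose a triple satisfies the equations, and take $V=S(1,\alpha)>0$. The double zero $1/\theta_1$ and the zero $1$ exhaust the zeros of $F$. As $F<0$ near $0$, the regret is at most $V$ everywhere. By Theorem 3.2, $\alpha$ is the unique optimal procedure for a prior on the two points where its regret equals $V$. So it is the unique minimax regret procedure. Since $\alpha$ determines the triple, there is at most one solution.

For existence, restrict $s$ to $[\epsilon,1]$ with $\epsilon\le\frac12$. Sion's theorem gives a saddle point $(\beta_\epsilon,\nu_\epsilon)$ of the average regret, with value $V_\epsilon$. One has $V_\epsilon\ge V_{1/2}>0$, because the $\alpha_s$ are distinct. Subadditivity of $t^\lambda$ gives
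$$S(s,\alpha_{1/2})=\tfrac14\Big\{\Big(\frac{9s}{4(1+s)}\Big)^\lambda-\big(s(2-s)\big)^\lambda\Big\}\le\tfrac14\Big(\frac{s(2s-1)^2}{4(1+s)}\Big)^\lambda\le\tfrac14\,8^{-\lambda},$$
so $V_\epsilon\le\frac148^{-\lambda}$. As $V_\epsilon>0$, the prior $\nu_\epsilon$ is not a point mass. By Theorem 3.2, $\beta_\epsilon$ is nonincreasing and log-concave, with limit $0$.

Suppose that $S(\epsilon,\beta_\epsilon)=V_\epsilon$ along a sequence $\epsilon\to0$. Then $R(\epsilon,\beta_\epsilon)\ge V_{1/2}$. Under $s=\epsilon$ the variable $\epsilon Y$ has a fixed gamma distribution, so $\beta_\epsilon(c/\epsilon)\ge c$ for some fixed $c\in(0,1)$. Log-concavity gives
$$c^{\epsilon y/c}\beta_\epsilon(0)\le\beta_\epsilon(y)\le\beta_\epsilon(0)\qquad(y\le c/\epsilon).$$
Since the null expectation is $\frac12$, this implies $\beta_\epsilon\to\frac12$ pointwise. Hence $\frac14-\frac14(s(2-s))^\lambda\le\frac148^{-\lambda}$ for all $s$, which is false for small $s$.

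For small $\epsilon$, the function $F$ belonging to $\beta_\epsilon$ and $V_\epsilon$ is therefore negative at $\epsilon$. It is nonpositive on $[\epsilon,1]$, so its zeros in $(\epsilon,1)$ are at least double, and there is at most one of them. The prior $\nu_\epsilon$ is concentrated on the zeros and is not a point mass. Its support thus consists of $1$ and one double zero $s_1$. So $\beta_\epsilon$ has the stated form and satisfies the three equations. ∎

**Problem 3** This model is not regular, but for $v=2$ a weighted square as in (2.1) leads to a closed form.

**Theorem 4.3** *In Problem 3 with $v=2$, the unique minimax regret procedure in $\mathcal D_w$ is*
$$\alpha(x)=\sqrt{V+(1-\tfrac14e^x)^+}.$$
*Its regret is constant and equal to $V\approx0.069$, the root in $(0,\frac14)$ of*
$$\sqrt{3+4V}-\arctan\sqrt{3+4V}+\arctan\sqrt V=1 .$$

**Proof.** The variable $U=e^{-X/2}$ is uniform on $(0,t)$, where $t=e^{-\theta/2}$. Regard procedures as functions of $u$. For $\beta\in\mathcal D_w$ one has $\int_0^t\beta\,du\ge t-\frac12$. By the Cauchy–Schwarz inequality, the minimum risk is therefore $\{(1-1/(2t))^+\}^2$; it is attained by a nondecreasing step function, as in [1].

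The displayed equation says that $\int_0^1\alpha\,du=\frac12$. This integral is continuous and increasing in $V$, below $\frac12$ at $V=0$, and above $\frac12$ at $V=\frac14$. At the root, $\alpha\le1$ and $\alpha$ is nondecreasing in $u$, so $\alpha\in\mathcal D_w$. Integration of $\alpha^2=V+(1-1/(4u^2))^+$ shows that its regret equals $V$ everywhere.

If $\beta\in\mathcal D_w$ has regret at most $V$, then $\int_0^t\beta^2du\le\int_0^t\alpha^2du$ for all $t$. As $1/\alpha$ is positive, bounded and nonincreasing, this gives $\int_0^1\beta^2/\alpha\,du\le\int_0^1\alpha\,du=\frac12$. Consequently
$$\int_0^1\frac{(\beta-\alpha)^2}{\alpha}\,du\le\tfrac12-1+\tfrac12=0,$$
and $\beta=\alpha$. ∎

**Recapitulation** In every regular model, the optimal weakly unbiased procedure is the truncated ratio of a multiplier (2.3) to the marginal density. For a normal mean and for one-parameter exponential families, it is the truncated product of an affine function and the Bayes factor. In exponential families, these procedures and their limiting forms (3.2) are exactly the ones that are admissible in $\mathcal D_w$. The improvements on the P-value in Theorem 4.1 are shown to exist but are not given in closed form. The minimax regret procedures for Problem 2, and for the values of $v$ not covered by Theorems 4.2 and 4.3, remain to be found.
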